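\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{prob}[thm]{Problem}

\newcommand{\mc}{\mathcal}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\hull}[1]{\langle #1\rangle}
\DeclareMathOperator{\conv}{conv}

\title{Convex Neural Codes on a Grid:\\ Undecidability in Dimension 2 and Higher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A \emph{convex neural code} lists the patterns in which a family of convex sets covers a set of sensors. We take the sensors to be the points of $\ZZ^d$. For $d=1$, a consecutive-ones test recognizes the realizable codes. We prove that for every $d\ge2$ no algorithm recognizes them. This remains true if the sets must be balls, or half-spaces, and if only their nerve on $\ZZ^d$ is prescribed. For $d\ge 2$, the size of the finite grid needed by realizable codes on $n$ neurons grows faster than every computable function. Our main tool is a rigidity theorem: for $d\ge2$, a map from a large box of $\ZZ^d$ to $\ZZ^d$ that preserves empty intersections of lattice convex hulls is affine and unimodular near the center of the box.
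\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}

A place cell is active when an animal is in a certain approximately convex region, its \emph{place field}. The program begun in \cite{CIVY} asks which patterns of joint activity convex fields can produce. Rosen and Zhang \cite{RZ} studied this question for fields observed through sensors in dimension $1$. For a row of sensors on a line the answer is complete. The realizable codes are the column sets of consecutive-ones matrices, a realization can be found efficiently, and every other code is rejected by an odd cycle in an associated graph.

In higher dimensions the row of sensors becomes a grid. Among the notions of digital convexity \cite{Eck}, Rosen and Zhang single out \emph{H-convexity} for this extension, since the H-convex sets are exactly the traces of convex sets on $\ZZ^d$. They also ask for a bound on the size of the array needed to realize a code, with a view to computer search in higher dimensions. We show that in this model there is no recognition algorithm, no complete system of rejection certificates, and no computable bound, already in the plane.

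\begin{ex}\label{ex:square}
Take the four triangles spanned by three corners of the unit square. Any three share a lattice point, but the only point in all four is $(\frac12,\frac12)$, where there is no sensor. By Helly's theorem, this pattern is impossible when every point of $\RR^2$ is a sensor. So a code can carry information about the gaps in the grid.
\end{ex}

\subsection{Mathematical Setup}

Let $\mc U=(U_1,\dots,U_n)$ be convex subsets of $\RR^d$ and let $S\subseteq\RR^d$ be a set of \emph{sensors}. The \emph{codeword} of a point $x$ is $\{i: x\in U_i\}$, and the \emph{code} $\mc C(\mc U,S)$ is the set of codewords of the sensors. The \emph{complex} of a code consists of all subsets of its codewords. The complex of $\mc C(\mc U,S)$ is the \emph{nerve} of $\mc U$ on $S$: it records only which subfamilies share a sensor.

Write $B_N=\{-N,\dots,N\}^d$. We work in two regimes. In the \emph{infinite regime}, $S=\ZZ^d$. In the \emph{finite regime}, $S=B_M$, where $M$ may be chosen together with $\mc U$. Some such restriction is needed when $d\ge2$, because sensors in convex position realize every code.

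We may also restrict the shapes of the fields. Call a class $\mc K$ of convex subsets of $\RR^d$ \emph{ample} if, whenever a finite set $Y$ lies in an open half-space $H$, some $U\in\mc K$ satisfies $Y\subseteq U\subseteq H$. Examples are the classes of all convex sets, open convex sets, polytopes, open half-spaces, and open balls. A code or complex is \emph{$\mc K$-realizable} in a regime if it is the code or nerve of members of $\mc K$ in that regime.

We consider the grid versions of three questions from \cite{RZ}.

\begin{prob}[Reconstruction]\label{p:rec}
Decide whether a given code is realizable.
\end{prob}

\begin{prob}[Signatures]\label{p:sig}
Find checkable certificates that reject all unrealizable codes.
\end{prob}

\begin{prob}[Grid Size]\label{p:size}
Bound the grid needed for a realizable code on $n$ neurons.
\end{prob}

For $Y\subseteq\ZZ^d$, the \emph{lattice hull} of $Y$ is $\hull Y=\conv(Y)\cap\ZZ^d$, so $Y$ is H-convex when $Y=\hull Y$. A \emph{chart} is a map $x\mapsto Lx+b$ with $L\in GL_d(\ZZ)$ and $b\in\ZZ^d$. An integer vector is \emph{primitive} if its entries have greatest common divisor $1$. We omit braces around single points in unions and differences.

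\subsection{Main Results}

Our first theorem answers Problems~\ref{p:rec} and~\ref{p:sig}.

\begin{thm}[Undecidability]\label{t:main}
Fix $d\ge2$, an ample class $\mc K$ in $\RR^d$, and one of the two regimes. The set of codes that are not $\mc K$-realizable is not recursively enumerable. Neither is the set of simplicial complexes that are not $\mc K$-realizable. In particular, both realizability problems are undecidable.
\end{thm}

For instance, no algorithm decides whether there are discs in the plane such that exactly the prescribed subfamilies share a lattice point. Moreover, any sound system of finite, algorithmically checkable obstructions misses some unrealizable code.

For Problem~\ref{p:size}, let $g_d(n)$ be the least integer such that every code on $n$ neurons that is realizable by convex sets in the finite regime is realizable on some $B_M$ with $M\le g_d(n)$. On a line $2n+1$ sensors suffice \cite{RZ}, so $g_1(n)\le n$.

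\begin{thm}[Grid Size]\label{t:size}
For $d\ge2$, the function $g_d$ eventually exceeds every computable function.
\end{thm}

Both results come from a geometric theorem. Call a map $f:B_N\to\ZZ^d$ \emph{separating} if, for all $Y_1,\dots,Y_t\subseteq B_N$,
\[
\hull{Y_1}\cap\dots\cap\hull{Y_t}=\emptyset
\quad\Longrightarrow\quad
\hull{f(Y_1)}\cap\dots\cap\hull{f(Y_t)}=\emptyset .
\]

\begin{thm}[Rigidity]\label{t:rigid}
For every $d\ge2$ and $k\ge1$ there is $N\ge k$ such that every separating map $B_N\to\ZZ^d$ agrees on $B_k$ with a chart.
\end{thm}

This resembles the fundamental theorem of affine geometry, but the domain is finite and $f$ is not assumed to preserve any collinearity or containment.

The continuous analogues of Theorem~\ref{t:main} behave differently. With $S=\RR^d$, recognizing nerves of convex sets is decidable, and it is $\exists\RR$-complete for $d\ge 2$ \cite{SW}. Recognizing convex codes is $\exists\RR$-hard \cite{KLR}, but Bukh and Jeffs \cite{BJ} proved it decidable for bounded open or closed sets in the plane. The undecidability theorems of Tancer and Tonkonog \cite{TT} and of Chen, Frick and Shiu \cite{CFS} concern good covers, whose members need not be convex. For nerves on $\ZZ^d$, the theorems of Doignon \cite{Doi} and of B\'ar\'any and Matou\v sek \cite{BM} give necessary conditions. By Theorem~\ref{t:main}, these cannot be completed to an effective characterization when $d\ge2$.

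The closest results on grids that we know are those of Sturmfels \cite{Stu} and of Cardinal and Hoffmann \cite{CH}. They show that realizing oriented matroids or point visibility graphs by lattice points is equivalent to Hilbert's tenth problem over $\mathbb Q$, for which a negative solution was recently announced \cite{OAI}. Those problems ignore the unused lattice points and are invariant under scaling. In ours every lattice point is observed, and Theorem~\ref{t:rigid} uses this to fix the scale. We therefore need only Hilbert's tenth problem over $\ZZ$.

Sections~\ref{s:sep} and~\ref{s:rigid} prove Theorem~\ref{t:rigid}. Sections~\ref{s:rec} and~\ref{s:size} prove Theorems~\ref{t:main} and~\ref{t:size}. From now on $d\ge2$ is fixed.

\section{The Separation Property}\label{s:sep}

Every chart is separating. The map $x\mapsto2x$ is not, because it turns the center of the square in Example~\ref{ex:square} into a lattice point. (In dimension $1$ every increasing map would be separating, so Theorem~\ref{t:rigid} fails there.)

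Let $f:B_N\to\ZZ^d$ be separating. Applying the definition to two singletons shows that $f$ is injective. For $z\in\hull{f(B_N)}$, consider all $Y\subseteq B_N$ with $z\in\conv f(Y)$. By the definition, their lattice hulls have a common point. Choose one and call it the \emph{label} $\pi(z)\in B_N$. Thus
\begin{equation}\label{e:label}
z\in\conv f(Y)\quad\Longrightarrow\quad\pi(z)\in\conv Y,
\end{equation}
and in particular $\pi(f(p))=p$. This controls only the hulls of points in the image of $f$. The goal of this section is to control the hulls of all lattice points in a central region.

\begin{prop}\label{p:convex}
For every $m\ge1$, the following holds when $N$ is sufficiently large. If $f:B_N\to\ZZ^d$ is separating and $X=\hull{f(B_m)}$, then $\pi(X)=B_m$ and
\begin{equation}\label{e:convex}
\pi(\hull Y)\subseteq\hull{\pi(Y)}\qquad\text{for all }Y\subseteq X.
\end{equation}
\end{prop}

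The proof rests on a partial converse to \eqref{e:label}. We first fix some terms.

\begin{defn}
Put $\delta=\binom{2d+1}{d-1}(2N+1)^{d-1}$.
\begin{itemize}
\item A set $T$ of at least $d+1$ points is \emph{$c$-generic} if any $d$ of the vectors $t-c$, $t\in T$, are linearly independent.
\item A set $\sigma$ of $d+1$ points \emph{surrounds} a point or set lying in the interior of $\conv\sigma$.
\item A point $z\in\RR^d$ is \emph{deep} if every closed half-space containing $z$ contains more than $\delta$ points of $f(B_N)$.
\end{itemize}
\end{defn}

The deep points lie in $\conv f(B_N)$. They form a convex set, since a half-space containing a point of a segment contains one of its ends.

\begin{lem}\label{l:pivot}
Let $T\subseteq B_N$, let $z\in\hull{f(T)}$, and suppose $T$ is $c$-generic, where $c=\pi(z)$. If $\sigma\subseteq T$ surrounds $c$, then $z\in\conv f(\sigma)$.
\end{lem}

\begin{proof}
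Call a $(d+1)$-subset $\tau\subseteq T$ a \emph{basis} if $c\in\conv\tau$, and \emph{good} if $z\in\conv f(\tau)$. By genericity, $c$ is not in the convex hull of $d$ points of $T$. By \eqref{e:label}, $z$ is not in the convex hull of $d$ points of $f(T)$. Carath\'eodory's theorem now shows that a good set exists, that every basis surrounds $c$, and that the image of every good set surrounds $z$. By \eqref{e:label}, good sets are bases.

The bases are the supports of the vertices of the polytope
\[
P(T)=\Big\{\lambda\in\RR_{\ge0}^T:\ \sum\lambda_t=1,\ \sum\lambda_t t=c\Big\}.
\]
A face with support $E$ has dimension $|E|-d-1$, so the supports of adjacent vertices have a union of size $d+2$. The graph of a polytope is connected. It therefore suffices to show that if $\tau$ is good and $t\in T\setminus\tau$, then every basis in $\tau\cup t$ is good.

The polytope $P(\tau\cup t)$ is a segment, so $\tau\cup t$ contains exactly two bases. Consider the analogous polytope of representations of $z$ by $f(\tau\cup t)$. It is also a segment of positive length, because $f(\tau)$ surrounds $z$ and so $f(t)$ can be given a small positive weight. The supports of its two ends are distinct good sets. They must be the two bases.
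\end{proof}

For deep points we can dispense with genericity. The nearest-point argument below is the one B\'ar\'any used for the colorful Carath\'eodory theorem \cite{Bar}.

\begin{lem}\label{l:converse}
If $z$ is a deep lattice point and $\sigma\subseteq B_N$ surrounds $\pi(z)$, then $z\in\conv f(\sigma)$.
\end{lem}

\begin{proof}
Put $c=\pi(z)$. Call $G\subseteq B_N\setminus\sigma$ \emph{free} if $\sigma\cup G$ is $c$-generic. The empty set is free, and subsets of free sets are free. If $G$ is free and $|G|\le d$, then $G\cup r$ is free for every $r\in B_N$ outside the hyperplanes spanned by $c$ and $d-1$ points of $\sigma\cup G$. A hyperplane contains at most $(2N+1)^{d-1}$ points of $B_N$, so at most $\delta$ points $r$ are excluded. Hence every closed half-space containing $z$ contains some $f(r)$ with $G\cup r$ free.

Choose a nonempty free $G$ minimizing the distance from $z$ to $\conv f(G)$, and let $y$ be the nearest point. Suppose $y\ne z$. Then $y$ lies in a supporting hyperplane of $\conv f(G)$, so $y\in\conv f(G')$ for some $G'\subseteq G$ with $|G'|\le d$. Choose $r$ with $G'\cup r$ free and $(f(r)-z)\cdot(y-z)\le0$. Moving slightly from $y$ toward $f(r)$ decreases the distance to $z$, a contradiction. So $z\in\conv f(G)$, and Lemma~\ref{l:pivot} applies to $T=\sigma\cup G$.
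\end{proof}

To find deep lattice points we use Doignon's theorem \cite{Doi}: \emph{a finite family of convex sets in $\RR^d$ has a common lattice point if every subfamily of at most $2^d$ members has one.} The next proof is the usual derivation of a centerpoint from a Helly theorem; compare \cite{BO}.

\begin{lem}\label{l:center}
If $R\subseteq B_N$ and $|R|>2^d\delta$, then some deep lattice point has its label in $\conv R$.
\end{lem}

\begin{proof}
Consider the sets $\conv f(R\setminus D)$ with $D\subseteq R$ and $|D|\le\delta$. Any $2^d$ of them share a point of $f(R)$, so all of them share a lattice point $z$. If a closed half-space containing $z$ contained at most $\delta$ points of $f(R)$, deleting those points would give a hull that misses $z$. So $z$ is deep, and $\pi(z)\in\conv R$ by \eqref{e:label}.
\end{proof}

\begin{lem}\label{l:deep}
If $N$ is sufficiently large in terms of $d$ and $m$, then $f(c)$ is deep for all $c\in B_m$.
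\end{lem}

\begin{proof}
We first fix a model depending only on $d$. Choose disjoint sets $\tau_0,\dots,\tau_d\subset(-1,1)^d$, each consisting of $d+1$ points surrounding the origin, so that all these points and the origin are in general position. For any set $F$ of $d$ model points and any $i$, the simplices $\conv(F\cup0)$ and $\conv\tau_i$ have a common interior point. Hence there is $\epsilon>0$ with the following property. After the model points and the origin are each moved by at most $\epsilon$ in every coordinate, the interiors of each such pair of simplices still contain a common closed axis-parallel cube of side $\epsilon$. We also take $\epsilon$ small enough that the cubes of radius $\epsilon$ around the model points are disjoint and lie in $[-1,1]^d$.

Now scale the model by $N$, where $\epsilon N\ge m$ and $\lfloor\epsilon N\rfloor^d>2^d\delta$. Both inequalities hold for large $N$, since $\delta=O(N^{d-1})$.

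Suppose $c\in B_m$ and $f(c)$ is not deep. Then there is a linear functional $\ell$ such that $\ell(f(p))\ge\ell(f(c))$ for at most $\delta$ points $p\in B_N$. So we can move each scaled model point, by at most $\epsilon N$ in every coordinate, to a point $p\in B_N$ with $\ell(f(p))<\ell(f(c))$. Keep the names $\tau_i$ for the resulting sets. Perturb $\ell$ so that these strict inequalities persist and $\ell\circ f$ takes distinct values on the chosen points.

Let $F$ consist of the $d$ chosen points with the largest values. Some $\tau_i$ is disjoint from $F$, and then $\ell$ strictly separates $f(F\cup c)$ from $f(\tau_i)$. On the other hand, $F\cup c$ and $\tau_i$ surround a common cube of side $\epsilon N$. By Lemma~\ref{l:center}, some deep lattice point $z$ has its label in this cube. By Lemma~\ref{l:converse}, $z$ lies in both $\conv f(F\cup c)$ and $\conv f(\tau_i)$, a contradiction.
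\end{proof}

\begin{lem}\label{l:simplex}
Let $Z\subset\ZZ^d$ be finite and nonempty, and let $x\in\ZZ^d\setminus\hull Z$. Then some $\sigma\subset\ZZ^d$ surrounds $Z$ and has $x\notin\conv\sigma$.
\end{lem}

\begin{proof}
For a linear functional $h$, put $\gamma(h)=h(x)-\max h(Z)$. There is $\eta>0$ such that $\gamma(h)\ge\eta\|h\|$ on some nonempty open cone. Since $d\ge2$, this cone contains infinitely many primitive integer functionals, and one of them has $\gamma(h)\ge2$. After applying a chart we may therefore assume that the last coordinate is at least $1$ on $Z$ and at most $-1$ at $x$. Let $\sigma$ be a sufficiently large integer multiple of
$\{e_1,\dots,e_{d-1},\,-e_1-\dots-e_{d-1},\,e_d\}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:convex}]
For each nonempty $Z\subseteq B_m$ and each $x\in B_m\setminus\hull Z$, fix a set $\sigma(Z,x)$ as in Lemma~\ref{l:simplex}. Take $N$ so large that $B_N$ contains all of these sets and Lemma~\ref{l:deep} applies. Then every point of $X$ is deep. Also $\pi(X)=B_m$ by \eqref{e:label}.

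Let $Y\subseteq X$ and $z\in\hull Y$, and suppose $\pi(z)\notin\hull{\pi(Y)}$. Put $\sigma=\sigma(\pi(Y),\pi(z))$. Lemma~\ref{l:converse} gives $Y\subseteq\conv f(\sigma)$, so $z\in\conv f(\sigma)$. Now \eqref{e:label} gives $\pi(z)\in\conv\sigma$, contrary to the choice of $\sigma$.
\end{proof}

\section{The Rigidity Theorem}\label{s:rigid}

Let $X$ and $\pi$ be as in Proposition~\ref{p:convex}. For $p\in B_m$, define the \emph{fiber}
\[
A_p=\{z\in X:\pi(z)=p\}.
\]
It is finite and contains $f(p)$. We show that central fibers are single points, and then that $f$ preserves midpoints. Both steps use the $2^d$ residue classes of $\ZZ^d$ modulo $2$, as in the proofs of the lattice Helly theorem \cite{Doi,Sca}. All congruences below are modulo $2$.

\subsection{Fibers}

A \emph{cell} is the image of $\{0,1\}^d$ under a chart. Every subset of a cell is H-convex.

\begin{lem}\label{l:cell}
Let $C\subseteq B_m$ be a cell. There are points $q_p\in A_p$, for $p\in C$, such that $Q=\{q_p:p\in C\}$ meets each residue class once and the following hold for every $p\in C$.
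\begin{enumerate}
\item[(a)] If $z\in A_p$, then the midpoint $z'$ of $z$ and the point of $Q$ congruent to $z$ lies in $A_p$.
\item[(b)] If $z\in A_p$, then $q_p\in\conv(z\cup(Q\setminus q_p))$.
\item[(c)] If $|A_p|\ge2$, then $2q_p-q\in A_p$ for some $q\in Q\setminus q_p$.
\end{enumerate}
\end{lem}

\begin{proof}
Choose the points $q_p\in A_p$ to minimize $|\hull Q|$. Each $q_p$ is a vertex of $\conv Q$, since otherwise \eqref{e:convex} would give $p\in\hull{C\setminus p}$. If there were a point $z\in\hull Q\setminus Q$, then $\pi(z)\in C$, and replacing $q_{\pi(z)}$ by $z$ would shrink $\hull Q$. So $\hull Q=Q$. The midpoint of two congruent points of $Q$ would be a lattice point of $\conv Q$ that is not a vertex. Hence the $2^d$ points of $Q$ lie in distinct classes.

Put $\nu(z)=|\hull{Q\cup z}|$. If $z\notin Q$, then $z$ is a vertex of $\conv(Q\cup z)$, so $\nu(z')<\nu(z)$. We prove (a) and (b), for all $p$ at once, by induction on $\nu(z)$. We will use the implication
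\begin{equation}\label{e:cancel}
q\in\conv\big(\tfrac{z+q}2\cup Y\big)\quad\Longrightarrow\quad q\in\conv(z\cup Y),
\end{equation}
which follows by collecting the terms in $q$ in a convex combination.

If $z\in Q$, then $z=z'=q_p$ and there is nothing to prove. Otherwise write $z'=(z+q_r)/2$. By \eqref{e:convex}, $\pi(z')\in\{p,r\}$. Suppose $\pi(z')=r\ne p$. Then (b) for $z'$ and \eqref{e:cancel} give $q_r\in\conv(z\cup(Q\setminus q_r))$. Taking labels gives $r\in\hull{C\setminus r}$, which is false. This proves (a). Now (b) for $z'$ gives $q_p\in\conv(z'\cup(Q\setminus q_p))$. This implies (b) for $z$, directly if $r\ne p$ and by \eqref{e:cancel} if $r=p$.

For (c), choose $z\in A_p\setminus q_p$ with $\nu(z)$ least. By (a) and minimality, $z'=q_p$. So $z=2q_p-q$ with $q\in Q$, and $q\ne q_p$ because $z\ne q_p$.
\end{proof}

We now compare many cells through the same point.

\begin{prop}\label{p:single}
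There is $m_0$, depending only on $d$, such that if $m\ge m_0$ then $A_p=\{f(p)\}$ for all $p\in B_{m-m_0}$.
\end{prop}

\begin{proof}
The $d\times d$ matrix $J=(\min(i,j))_{i,j}$ has positive entries and determinant $1$. Each nonzero point of the cell $J^a\{0,1\}^d$ has coordinate sum at least $d^a$. By taking rapidly increasing exponents $a$, we obtain $2^d+1$ cells $C_0,\dots,C_{2^d}$ that pairwise meet only in $0$, and whose other points have positive coordinate sum. Choose $m_0$ so that $B_{m_0}$ contains them.

Let $p\in B_{m-m_0}$. Apply Lemma~\ref{l:cell} to each cell $p+C_j$, obtaining a set $Q_j$ with a point $v_j\in A_p$. Put
\[
W=\conv\bigcup_j(Q_j\setminus v_j).
\]
By \eqref{e:convex}, the label of any lattice point of $W$ has larger coordinate sum than $p$. So $W\cap A_p=\emptyset$. By Lemma~\ref{l:cell}(b), for each $z\in A_p\setminus v_j$ we can write
\begin{equation}\label{e:between}
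v_j=\alpha z+(1-\alpha)w,\qquad w\in W,\quad 0<\alpha<1.
\end{equation}
Hence $v_j$ is the unique point of $A_p$ nearest to $W$. In particular, all the $v_j$ are the same point $v$. Choose a linear functional $\ell$ with $\ell(w)>\ell(v)$ for all $w\in W$. By \eqref{e:between}, $v$ is the unique maximizer of $\ell$ on $A_p$. So $v$ is not the midpoint of two distinct points of $A_p$.

Suppose $|A_p|\ge2$. By Lemma~\ref{l:cell}(c), for each $j$ there is $y_j\in Q_j\setminus v$ with $2v-y_j\in A_p$. The points $y_j$ have distinct labels, so they are distinct. Two of them are congruent, say $y_i\equiv y_j$. Then $2v-y_i\equiv y_j$, and Lemma~\ref{l:cell}(a) for $Q_j$ gives
\[
v+\tfrac12(y_j-y_i)\in A_p .
\]
By symmetry, $v-\frac12(y_j-y_i)\in A_p$. These two points are distinct and have midpoint $v$, a contradiction.
\end{proof}

\subsection{Midpoints}

\begin{proof}[Proof of Theorem~\ref{t:rigid}]
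We may assume $k\ge2$. Take $m=k+2+m_0$, and take $N$ as in Proposition~\ref{p:convex}. By \eqref{e:convex} and Proposition~\ref{p:single},
\begin{equation}\label{e:hull}
\hull{f(Y)}\subseteq f(\hull Y)\qquad\text{for all }Y\subseteq B_{k+2}.
\end{equation}
In particular, if $p,r\in B_{k+2}$ and $p-r$ is primitive, then $f(p)\not\equiv f(r)$.

Let $p\in B_k$, and let $u=e_i$ or $u=e_i+e_j$ with $j\ne i$. Replace $e_i$ by $u$ in the standard basis, and let $C\subseteq B_{k+2}$ be the cell spanned at $p$ by this new basis. Any two points of $C$ differ by a primitive vector. This remains true when $p+u$ is replaced by $p-u$, because each difference still has a coordinate $\pm1$ in the new basis. So $f(C\setminus(p+u))$ occupies $2^d-1$ residue classes, and both $f(p+u)$ and $f(p-u)$ lie in the remaining one. Their midpoint is a lattice point different from both, and by \eqref{e:hull} it is $f(p)$. Thus
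\begin{equation}\label{e:mid}
f(p+u)+f(p-u)=2f(p).
\end{equation}

The cases $u=e_i$ show that $f$ agrees on $B_k$ with a polynomial map $\Phi$ of degree at most $1$ in each variable. For such a map and $u=e_i+e_j$,
\[
\Phi(p+u)+\Phi(p-u)-2\Phi(p)=2\,\partial_i\partial_j\Phi(p).
\]
By \eqref{e:mid}, $\partial_i\partial_j\Phi$ vanishes on $B_1$, and hence identically. So $\Phi(x)=Lx+b$, with $L$ and $b$ integral. The points of $f(\{0,1\}^d)$ lie in distinct classes, so $\det L$ is odd and in particular nonzero. By \eqref{e:hull}, the parallelepiped $\Phi([0,1]^d)$ contains no lattice points except its vertices. Therefore $\det L=\pm1$.
\end{proof}

\section{The Reconstruction and Signature Problems}\label{s:rec}

A \emph{basic system} is a finite set of equations of the forms $x=1$, $x+y=z$ and $xy=z$, in integer unknowns. We use the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}: \emph{every recursively enumerable subset of $\ZZ^r$ is a coordinate projection of the set of integer zeros of an integer polynomial.} By naming intermediate results, we may replace the polynomial by a basic system. It follows that the set of unsolvable basic systems is not recursively enumerable.

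\subsection{Arithmetic with Charts}

\begin{defn}
A \emph{chart system} consists of unknown charts $\varphi_0,\dots,\varphi_s$ and finitely many equations $\varphi_i(a)=\varphi_j(b)$, with given points $a,b\in B_2$. A solution is \emph{normalized} if $\varphi_0$ is the identity.
\end{defn}

Any solution can be normalized by composing every chart with $\varphi_0^{-1}$. The next proof adapts von Staudt's constructions of sums and products, which also underlie \cite{Stu,CH}, to lines spanned by primitive vectors.

\begin{prop}\label{p:arith}
From a basic system $E$ one can compute a chart system $\Gamma$, with $O(|E|)$ charts, that is solvable if and only if $E$ is. Moreover, each unknown of $E$ is assigned an expression $\varphi_i(a)$ with $a\in B_2$, so that in every normalized solution of $\Gamma$ the first coordinates of these points solve $E$.
\end{prop}

\begin{proof}
We begin with $d=2$ and consider normalized solutions. We may use constant points $a\in B_2$, written as $\varphi_0(a)$. We may also use unknown points, which are eliminated at the end by equating all expressions for the same point.

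\emph{Lines.} For points $p,q,w$, let $\Lambda(p,q,w)$ denote the following equations in three new charts $\varphi,\psi_+,\psi_-$:
\begin{gather*}
\varphi(0)=p,\qquad\varphi(e_1)=q,\\
\psi_\pm(0)=\varphi(\pm e_2),\qquad\psi_\pm(e_1)=\varphi(e_1\pm e_2),\qquad\psi_\pm(e_2)=w.
\end{gather*}
The chart $\varphi$ exists exactly when $q-p$ is primitive. Given $\varphi$, let $\eta$ be the second coordinate of $\varphi^{-1}(w)$. Then $\psi_\pm$ exists exactly when $|\eta\mp1|=1$, so both exist exactly when $\eta=0$. Thus $\Lambda(p,q,w)$ says that $q-p$ is primitive and $w$ is on the line through $p$ and $q$. In every use below, $q-p$ has a coordinate $\pm1$, so primitivity is automatic.

\emph{Unknowns.} For each integer unknown $x$, take unknown points $x^{(0)},x^{(1)},x^{(2)}$ and impose
\[
\Lambda\big((0,j),(1,j),x^{(j)}\big)\ \ (j=0,1,2),\qquad
\Lambda\big((0,2),x^{(1)},x^{(0)}\big),\qquad
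\Lambda\big((0,0),x^{(1)},x^{(2)}\big).
\]
These hold exactly when, for some integer that we also call $x$,
\[
x^{(0)}=(2x,0),\qquad x^{(1)}=(x,1),\qquad x^{(2)}=(2x,2).
\]

\emph{Sums.} The equation $x=1$ becomes $x^{(1)}=(1,1)$. The equation $x+y=z$ becomes $\Lambda(x^{(0)},z^{(1)},y^{(2)})$.

\emph{Products.} For $xy=z$, first use sums and the constant $1$ to introduce unknowns $u=z-y$, $\bar u=2u+1$ and $\bar z=2z$. Then take a new point $w=(w_1,w_2)$ and impose
\[
\Lambda\big((0,0),x^{(1)},w\big),\qquad
\Lambda\big(z^{(0)},\bar z^{(1)},w\big),\qquad
\Lambda\big(u^{(0)},\bar u^{(1)},w\big).
\]
These say that $w_1=xw_2$, $w_1=2z$ and $w_1=2u+w_2$. The last two give $w=(2z,2y)$, and the first then reads $z=xy$. This completes the case $d=2$.

\emph{Higher dimensions.} Join two charts of the planar system if they occur in a common equation. This graph is connected. Indeed, the three charts of each $\Lambda$ are connected, its first argument is a constant or a point $x^{(j)}$, and each $x^{(j)}$ occurs in a $\Lambda$ whose first argument is constant.

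Regard $\ZZ^2$ as the span of $e_1,e_2$ in $\ZZ^d$. Keep each equation $\varphi_i(a)=\varphi_j(b)$, and add $\varphi_i(a+e_l)=\varphi_j(b+e_l)$ for $3\le l\le d$. A planar solution extends by the identity on the other coordinates. Conversely, in any solution the linear parts of joined charts agree on $e_3,\dots,e_d$. In a normalized solution they therefore all fix these vectors. So the charts induce charts of $\ZZ^d/(\ZZ e_3+\dots+\ZZ e_d)=\ZZ^2$, and these form a normalized solution of the planar system.
\end{proof}

\subsection{From Charts to Codes}

Fix $N$ as in Theorem~\ref{t:rigid} with $k=2$. Fix a finite family $\mc H$ of open half-spaces such that
\begin{equation}\label{e:half}
\hull Y=\ZZ^d\cap\bigcap\{H\in\mc H:Y\subseteq H\}\qquad\text{for all nonempty }Y\subseteq B_N.
\end{equation}
To obtain it, describe each $\conv Y$ by finitely many integer inequalities $h\le b$, and take the half-spaces $h<b+\frac12$. These finite data depend only on $d$.

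Let $\Gamma$ be a chart system with charts $\varphi_0,\dots,\varphi_s$. Our neurons are the pairs $(i,H)$ with $0\le i\le s$ and $H\in\mc H$. On $\{0,\dots,s\}\times B_N$, take the equivalence relation generated by $(i,a)\sim(j,b)$ for the equations $\varphi_i(a)=\varphi_j(b)$ of $\Gamma$. For each class $\omega$, put
\[
F_\omega=\{(i,H):(i,p)\in\omega\text{ for some }p\in H\cap B_N\}.
\]

\begin{defn}
A complex on these neurons is \emph{compatible} with $\Gamma$ if
\begin{enumerate}
\item[(i)] every $F_\omega$ is a face, and
\item[(ii)] $\{i\}\times\mc G$ is not a face whenever $\mc G\subseteq\mc H$ has no common lattice point.
\end{enumerate}
A code is \emph{compatible} if its complex is.
\end{defn}

\begin{prop}\label{p:reduce}
The following hold for every chart system $\Gamma$.
\begin{enumerate}
\item[(a)] If $\Gamma$ is solvable and $\mc K$ is ample, then there is a family $\mc U$ of members of $\mc K$ whose code is compatible on $\ZZ^d$ and on every sufficiently large $B_M$.
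\item[(b)] Let $S$ be $\ZZ^d$ or a box $B_M$. If some family of convex sets has a compatible code on $S$, then $\Gamma$ has a solution with $\varphi_i(B_2)\subseteq S$ for all $i$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Given a solution, choose $U_{i,H}\in\mc K$ with
\[
\varphi_i(H\cap B_N)\subseteq U_{i,H}\subseteq\varphi_i(H).
\]
All pairs $(i,p)$ in a class $\omega$ give the same point $\varphi_i(p)$, and its codeword contains $F_\omega$. So (i) holds as soon as these finitely many points are sensors. Condition (ii) holds because each $\varphi_i$ is a bijection of $\ZZ^d$.

(b) Let $U_{i,H}$ be the convex sets. For each class $\omega$, choose a sensor $x_\omega$ whose codeword contains $F_\omega$. Define $f_i:B_N\to S$ by $f_i(p)=x_\omega$, where $\omega$ is the class of $(i,p)$. Then $f_i(H\cap B_N)\subseteq U_{i,H}$, and the maps $f_i$ satisfy the equations of $\Gamma$.

We claim that each $f_i$ is separating. Suppose $z\in\hull{f_i(Y_1)}\cap\dots\cap\hull{f_i(Y_t)}$. Since $S$ is H-convex, $z$ is a sensor. Let $\mc G$ consist of the members of $\mc H$ that contain at least one $Y_j$. By convexity, $z\in U_{i,H}$ for every $H\in\mc G$. By (ii), $\mc G$ has a common lattice point, and by \eqref{e:half} this point lies in every $\hull{Y_j}$. This proves the claim.

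By Theorem~\ref{t:rigid}, each $f_i$ agrees on $B_2$ with a chart $\varphi_i$. These charts solve $\Gamma$.
\end{proof}

We cannot predict which compatible code a solution produces. As in \cite{CH}, it is enough to list all the candidates.

\begin{proof}[Proof of Theorem~\ref{t:main}]
Given a basic system $E$, compute $\Gamma$ by Proposition~\ref{p:arith}, and list the finitely many codes compatible with it. By Proposition~\ref{p:reduce}, $E$ is unsolvable if and only if no code on this list is $\mc K$-realizable in the chosen regime. If the unrealizable codes were recursively enumerable, we could confirm that $E$ is unsolvable by waiting for the whole list to appear. Then the unsolvable basic systems would be recursively enumerable, which they are not. The same argument applies to the list of compatible complexes.
\end{proof}

\section{The Grid Size Problem}\label{s:size}

The values of the unknowns can be read from any realization as determinants. So a system with only large solutions forces a large grid.

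\begin{proof}[Proof of Theorem~\ref{t:size}]
The function $g_d$ is nondecreasing, since we may add neurons with empty fields. Let $h$ be a computable function, which we may assume positive and increasing, and put
\[
G(t)=d!\,\big(2h(t^2)\big)^d+1.
\]
The set $\{(t,G(t)):t\ge1\}$ is recursively enumerable, so it is the projection of the solutions of a basic system onto two unknowns $x,y$. Add $O(t)$ equations forcing $x=t$. The resulting system is solvable, and all its solutions have $y=G(t)$. The constructions of Section~\ref{s:rec} use at most $\kappa t$ neurons for it, where the integer $\kappa$ does not depend on $t$.

By Proposition~\ref{p:reduce}(a), some compatible code is realizable in the finite regime. Consider any realization of this code on a box $B_M$. Proposition~\ref{p:reduce}(b) gives a solution of the chart system with all $\varphi_i(B_2)\subseteq B_M$. Let $\varphi_i(a)$ be the expression assigned to $y$. The first coordinate of $\varphi_0^{-1}\varphi_i(a)$ is $G(t)$, so
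\[
G(t)=\big|\det\big(\varphi_i(a)-\varphi_0(0),\ \varphi_0(e_2)-\varphi_0(0),\ \dots,\ \varphi_0(e_d)-\varphi_0(0)\big)\big|\le d!\,(2M)^d .
\]
Hence $M>h(t^2)$, and so $g_d(\kappa t)>h(t^2)$. For large $n$, the integer $t=\lfloor n/\kappa\rfloor$ satisfies $t^2\ge n$. Therefore $g_d(n)\ge g_d(\kappa t)>h(n)$.
\end{proof}

\section{Conclusion}

For H-convex fields, the algorithms and rejection certificates of \cite{RZ} have no counterpart beyond dimension $1$. The reason is that, from dimension $2$ on, a finite intersection pattern can determine a piece of the lattice up to a chart. The table compares the recognition problems for convex fields.

\begin{center}
\begin{tabular}{l|l|l}
Sensors & Nerves & Codes\\ \hline
$\ZZ$ & decidable & decidable \cite{RZ}\\
$\RR^2$ & decidable \cite{SW} & decidable for bounded open or closed fields \cite{BJ}\\
$\ZZ^d$, $d\ge2$ & undecidable & undecidable
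\end{tabular}
\end{center}

\subsection{Open Problems}

\begin{itemize}
\item Does Theorem~\ref{t:main} hold for MP-convexity, where a field need only contain the lattice points on segments between its own points? Our proof uses full convex hulls.
\item Does it hold when the number of neurons in each codeword is bounded by a constant?
\item For fixed $D>2$, can an algorithm distinguish codes realizable on $\ZZ^2$ from codes not realizable on $\ZZ^D$?
\item How fast does the least $N$ in Theorem~\ref{t:rigid} grow with $d$?
\end{itemize}

\end{document}
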